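# A Short Proof of the PAC Bound for Probabilistic Residual Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Residual Finite Automata (PRFA) are generative models of strings in which each state behaves like the future of some prefix. Glaude and Pietquin (2016) learn them with a moment-based algorithm, CH-PRFA. Its PAC guarantee rests on two perturbation theories, one for the Successive Projection Algorithm and one for constrained least squares. In this paper, we prove the guarantee for the same algorithm without either theory. The first is replaced by a pigeonhole argument and the second by a comparison of two objective values. Beyond elementary facts, we use only McDiarmid's inequality. The resulting bound is also stronger: it saves a factor of the number of states and controls the error on words of all lengths at once.

## 1. Introduction

We consider the task of estimating a distribution over strings by a Probabilistic Finite Automaton (PFA), given independent samples. Spectral algorithms estimate such distributions quickly and with finite-sample guarantees (Hsu et al., 2012), but their output may give negative values to some words. Glaude & Pietquin (2016) avoid this when the target is a PRFA. Their algorithm, CH-PRFA, selects one prefix per state with the Successive Projection Algorithm (SPA), then fits non-negative weights by regression. Their main result, Theorem 4 of that paper, bounds the $\ell_1$ error on words of length at most $t$.

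However, the analysis is much heavier than the algorithm. It calls on the perturbation bounds of Lötstedt (1983) for constrained least squares and on the robustness theorem of Gillis & Vavasis (2014) for SPA. The latter is proved by a case analysis of one step of SPA, followed by an induction over the steps. Arora et al. (2013) treat a close variant by an induction and a volume argument. Jin et al. (2024) construct a neighborhood of each vertex and show that every step lands in one of them. Barbarino & Gillis (2025) sharpen the analysis of the first step and show that the general error bound is tight.

In this paper, we examine all the steps of SPA together. We form a square table of projected distances between the selected points and the vertices. Each row has a small entry and no column has two, so the small entries match the selected points with the vertices. For the regressions, we do not follow how the minimizer moves. We only compare its cost with that of a feasible point near the true weights. Finally, we observe that the singular value already present in the bound controls the expected length of a word, which removes $t$.

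Section 2 fixes the notation. Section 3 gives two properties of PRFA. Section 4 states the algorithm and the theorem, and Section 5 completes the proof. Section 6 compares the argument with earlier ones.

## 2. Background

### 2.1. Probabilistic Finite Automata

Let $\Sigma$ be a finite alphabet, $\Sigma^\star$ the set of words and $\lambda$ the empty word. For $f:\Sigma^\star\to\mathbb R$ and a word $u$, set $\dot uf(w)=f(uw)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm, of vectors and of functions on $\Sigma^\star$ alike. For $\mathcal S\subset\Sigma^\star$, $\|f\|_{\mathcal S}$ is the Euclidean norm of the restriction of $f$ to $\mathcal S$. Inequalities between vectors are entrywise.

**Definition.** *A PFA with states $1,\dots,d$ consists of non-negative vectors $\alpha_0,\alpha_\infty\in\mathbb R^d$ and non-negative $d\times d$ matrices $(A_o)_{o\in\Sigma}$ such that, with $A=\sum_oA_o$,*

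$$\mathbf 1^\top\alpha_0=1,\qquad \alpha_\infty+A\mathbf 1=\mathbf 1. \tag{1}$$

For $w=o_1\dots o_k$, let $A_w=A_{o_1}\cdots A_{o_k}$. A run started in state $i$ emits $w$ and stops with probability $p_i(w)=e_i^\top A_w\alpha_\infty$. The PFA *realizes* the function $p(w)=\alpha_0^\top A_w\alpha_\infty$. Thus

$$p=\sum_j\alpha_0[j]\,p_j,\qquad p_i(\lambda)=\alpha_\infty[i],\qquad \dot op_i=\sum_jA_o[i,j]\,p_j. \tag{2}$$

The functions $p$ and $p_i$ have total mass at most one. We call $p$ *proper* if its mass is exactly one, that is, if the run stops almost surely.

Two PFA on the same states are *$\theta$-close* if $\|\hat\alpha_0-\alpha_0\|_1\le\theta$ and, for every $i$,

$$\big|\hat\alpha_\infty[i]-\alpha_\infty[i]\big|+\sum_{o,j}\big|\hat A_o[i,j]-A_o[i,j]\big|\le\theta .$$

### 2.2. Concentration

The one result that we import is the bounded differences inequality.

**Theorem 1** (McDiarmid, 1989)**.** *Let $Z$ be a function of $m$ independent random variables that changes by at most $c$ when one of them is changed. Then $\Pr(Z>\mathbb EZ+x)\le\exp(-2x^2/(mc^2))$ for all $x>0$.*

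## 3. Probabilistic Residual Finite Automata

Let $p$ be a distribution on $\Sigma^\star$ and $\bar p(u)=\sum_wp(uw)$. When $\bar p(u)>0$, the *residual* $p_u=\dot up/\bar p(u)$ is the law of what follows the prefix $u$. Subscripts $u,v$ will denote words, and $i,j,k$ states.

**Definition.** *A PFA realizing a distribution $p$ is a PRFA if each $p_i$ is a residual of $p$.*

From now on, we fix a PRFA with $d$ states realizing $p$. Each $p_i$ is a distribution, and each residual is a mixture

$$p_u=\sum_ih_u[i]\,p_i,\qquad h_u^\top=\alpha_0^\top A_u/\bar p(u). \tag{3}$$

Comparing total masses shows that $h_u$ is a probability vector.

We also fix a finite set $\mathcal S$ of suffixes. Let $W$ be the matrix whose columns are $p_1,\dots,p_d$ restricted to $\mathcal S$, and let $\sigma$ be its $d$-th largest singular value. This is the $\sigma_d$ of Glaude & Pietquin (2016). We assume $\sigma>0$, since their theorem is otherwise void. The columns of $W$ have norm at most one, so $\sigma\le1$ and, for all $z\in\mathbb R^d$,

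$$\frac{\sigma}{\sqrt d}\|z\|_1\le\sigma\|z\|\le\|Wz\|\le\|z\|_1. \tag{4}$$

We first bound the expected number of steps of a run.

**Proposition 2.** *We have $\sum_{k\ge0}A^k\mathbf 1\le(d/\sigma^2)\mathbf 1$.*

*Proof.* Fix $i$ and $T\ge1$. Let $z^\top=e_i^\top\sum_{k<T}A^k$ and $f=\sum_jz_jp_j$. For every word $w$, we have $0\le f(w)=\sum_{|u|<T}p_i(uw)\le1$, because the words $uw$ are distinct. By Equation (4),

$$\frac{\sigma^2}{d}\|z\|_1^2\le\|Wz\|^2\le\sum_wf(w)^2\le\sum_wf(w)=\|z\|_1 .$$

So $\|z\|_1\le d/\sigma^2$, and we let $T\to\infty$. □

Consequently, close weights give close distributions.

**Proposition 3.** *If a PFA realizing $\hat p$ is $\theta$-close to the target, then $\|\hat p-p\|_1\le2\theta d/\sigma^2$. If moreover $\theta d/\sigma^2<1$, then $\hat p$ is proper.*

*Proof.* Let $\Delta[i]=\|\hat p_i-p_i\|_1\le2$. By Equation (2),

$$\dot o(\hat p_i-p_i)=\sum_j(\hat A_o-A_o)[i,j]\,\hat p_j+\sum_jA_o[i,j]\,(\hat p_j-p_j).$$

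Take $\ell_1$ norms, sum over $o$ and add the error at $\lambda$. This gives $\Delta\le\theta\mathbf 1+A\Delta$. Proposition 2 implies $A^k\to0$, so iterating yields $\Delta\le\theta\sum_kA^k\mathbf 1\le(\theta d/\sigma^2)\mathbf 1$. Hence

$$\|\hat p-p\|_1\le\|\hat\alpha_0-\alpha_0\|_1+\alpha_0^\top\Delta\le2\theta d/\sigma^2.$$

If $\theta d/\sigma^2<1$, then no $\hat p_i$ is zero. A finite Markov chain that can stop from every state stops almost surely, so $\hat p$ is proper. □

## 4. Learning PRFA

As in Glaude & Pietquin (2016), the learner receives $d$ and a basis $(\mathcal P,\mathcal S)$, made of finite sets of prefixes and suffixes that both contain $\lambda$. It also receives a sample $\mathcal D$ of independent words drawn from $p$.

Let $n_u$ be the number of words of $\mathcal D$ that start with $u$, and let $n=\min_{u\in\mathcal P}n_u$. The guarantee concerns only samples with $n\ge1$, so we may assume $\bar p>0$ on $\mathcal P$. The empirical residual $\tilde p_u(w)$ is the number of copies of $uw$ in $\mathcal D$, divided by $n_u$.

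**Definition** (Residual basis)**.** *The basis is residual if, after restriction to $\mathcal S$, every residual of $p$ is a non-negative combination of the $p_u$, $u\in\mathcal P$.*

Such a basis contains a prefix for each state.

**Proposition 4.** *If the basis is residual, then for each $i$ there is $v_i\in\mathcal P$ with $p_{v_i}=p_i$.*

*Proof.* As $p_i$ is a residual, $We_i=\sum_{u\in\mathcal P}c_uWh_u$ with all $c_u\ge0$. As $W$ is injective, $e_i=\sum_uc_uh_u$. Any probability vector $h_u$ with $c_u>0$ then vanishes outside $i$, so it equals $e_i$. □

Let $Lf$ be the vector that stacks the restrictions to $\mathcal S$ of $f$ and of all the $\dot of$, $o\in\Sigma$. Each word contributes at most two coordinates, so

$$\|f\|_{\mathcal S}\le\|Lf\|\le\sqrt2\,\|f\|. \tag{5}$$

Algorithm 1 restates CH-PRFA with its SPA step written out. The vectors $y_u$ are the $\hat{\mathbf d}_u$ of the original. Ties are broken arbitrarily.

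> **Algorithm 1** CH-PRFA (Glaude & Pietquin, 2016)
>
> 1. *Estimation.* Compute $y_u=L\tilde p_u$ for $u\in\mathcal P$.
> 2. *SPA.* For $k=1,\dots,d$, let $\Pi_k$ be the orthogonal projector onto $\{y_{u_1},\dots,y_{u_{k-1}}\}^\perp$. Choose $u_k\in\mathcal P$ maximizing $\|\Pi_ky_u\|$, and set $g_k=\tilde p_{u_k}$.
> 3. *Transitions.* For each $i$, set $\hat\alpha_\infty[i]=g_i(\lambda)$. Let $(\hat A_o[i,j])_{o,j}$ minimize
> $$\sum_o\Big\|\dot og_i-\sum_jx_o[j]\,g_j\Big\|_{\mathcal S}\quad\text{subject to } x\ge0,\ \ \sum_{o,j}x_o[j]=1-g_i(\lambda).$$
> 4. *Initial weights.* Let $\hat\alpha_0$ minimize $\|\tilde p_\lambda-\sum_jx[j]\,g_j\|_{\mathcal S}$ over probability vectors $x$.

The output satisfies Equation (1) by construction. We denote by $\hat p$ the function it realizes.

**Theorem 5.** *Let $p$ be realized by a PRFA with $d$ states, let $(\mathcal P,\mathcal S)$ be a residual basis with $\sigma>0$, and let $0<\delta<1$. With probability at least $1-\delta$, the following holds for all $0<\epsilon\le2$. If*

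$$n\ge2\cdot10^7\,\frac{d^3|\Sigma|}{\epsilon^2\sigma^{10}}\log\frac{e|\mathcal P|}{\delta},$$

*then CH-PRFA returns a PFA whose distribution $\hat p$ is proper and satisfies*

$$\sum_{w\in\Sigma^\star}|\hat p(w)-p(w)|\le\epsilon .$$

Theorem 4 of Glaude & Pietquin (2016) bounds the same sum over words of length at most $t$, for a length $t\ge1$, under the condition

$$n\ge K\,\frac{t^4d^4|\Sigma|}{\epsilon^2\sigma^{10}}\log\frac{|\mathcal P|}{\delta},$$

where $K$ may depend on $\delta$. It follows from Theorem 5 with $K=2\cdot10^7\,(1+1/\log(1/\delta))$, which is bounded by an absolute constant for $\delta\le1/2$.

The restriction $\epsilon\le2$ costs nothing in the error bound, since any two PFA are within distance $2$. Some such restriction is needed if "proper" means total mass one, and not merely Equation (1). For instance, take $\Sigma=\{a\}$, $p(a^k)=2^{-k-1}$ and $\mathcal P=\mathcal S=\{\lambda\}$. For very large $\epsilon$, a single word meets the condition on $n$. With probability $1/2$ that word is non-empty, and the learnt automaton never stops.

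## 5. Finite-Sample Analysis

### 5.1. Near-Separable Factorization

The next proposition holds for any finite family of vectors. It says that SPA selects one nearly pure point for each vertex.

**Proposition 6.** *Let $(y_u)_{u\in\mathcal P}$ be vectors of norm at most $\rho$. Let $b_1,\dots,b_d$ be among them, and suppose that $B=(b_1\cdots b_d)$ satisfies $\|Bz\|\ge s\|z\|$ for all $z$, with $s>0$. Suppose that $\|y_u-Bh_u\|\le\nu$ for all $u$, where the $h_u$ are probability vectors. If $18d\rho\nu\le s^2$, then, after renumbering the $b_i$ and the coordinates of the $h_u$, the indices chosen by SPA satisfy*

$$h_{u_k}[k]\ge1-8\rho\nu/s^2,\qquad k=1,\dots,d.$$

*Proof.* Write $y_k,h_k$ for $y_{u_k},h_{u_k}$, and set

$$M_{ki}=\|\Pi_k(y_k-b_i)\|,\qquad r=\max_i\|\Pi_db_i\|,\qquad\tau=\sqrt{2\rho\nu}\le\frac{s}{3\sqrt d}.$$

For $k<l$, we have $\Pi_ly_k=0$ and $\|\Pi_lx\|\le\|\Pi_kx\|$ for all $x$.

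*Rows.* The greedy choice gives $\|\Pi_kb_i\|\le\|\Pi_ky_k\|$. Expanding the square, we get $M_{ki}^2\le2\langle\Pi_ky_k,\,y_k-b_i\rangle$. Hence

$$\sum_ih_k[i]\,M_{ki}^2\le2\langle\Pi_ky_k,\,y_k-Bh_k\rangle\le\tau^2. \tag{6}$$

*Columns.* For $k<l$, the triangle inequality and the greedy choice give

$$M_{ki}+M_{li}\ge\|\Pi_l(y_l-y_k)\|=\|\Pi_ly_l\|\ge r. \tag{7}$$

To bound $r$, pick a unit vector $z\in\mathbb R^d$ such that $Bz$ is orthogonal to the $d-1$ vectors $y_1,\dots,y_{d-1}$. By Cauchy–Schwarz,

$$s^2\le\|Bz\|^2=\|\Pi_dBz\|^2\le\sum_i\|\Pi_db_i\|^2. \tag{8}$$

In particular, $r\ge s/\sqrt d>2\tau$.

*Matching.* By Equation (6), every row of $M$ has an entry at most $\tau$. By Equation (7), no column has two such entries. As $M$ is square, we can renumber the $b_i$ so that $M_{kk}\le\tau$ for all $k$.

For $k<d$, we now have $\|\Pi_db_k\|=\|\Pi_d(y_k-b_k)\|\le\tau$. So Equation (8) gives $r^2\ge s^2-d\tau^2\ge8s^2/9$. By Equation (7), every off-diagonal entry of $M$ is at least $r-\tau\ge s/2$. Equation (6) then gives $(1-h_k[k])\,s^2/4\le\tau^2$, which is the claim. □

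### 5.2. Regression

**Proposition 7.** *If $\|\tilde p_\lambda-p\|\le\xi$ and $\|g_i-p_i\|\le\xi$ for all $i$, then the output of Algorithm 1 is $\theta$-close to the target, with $\theta=6\xi\sqrt{d|\Sigma|}/\sigma$.*

*Proof.* Fix $i$. Let $\hat F$ be the objective of Step 3, $\hat a$ the chosen minimizer, and $a_o[j]=A_o[i,j]$ the true weights. By Equation (2), replacing each $g_j$ by $p_j$ turns $\hat F$ into

$$F(x)=\sum_o\|W(a_o-x_o)\|.$$

For feasible $x$, the triangle inequality and Cauchy–Schwarz give

$$|\hat F(x)-F(x)|\le\sum_o\|\dot o(g_i-p_i)\|+\sum_{o,j}x_o[j]\,\|g_j-p_j\|\le\sqrt{|\Sigma|}\,\xi+\xi\le2\sqrt{|\Sigma|}\,\xi .$$

The entries of $a$ sum to $1-p_i(\lambda)$. By scaling $a$ down or increasing one entry, we obtain a feasible $a'$ with $\|a'-a\|_1=|g_i(\lambda)-p_i(\lambda)|\le\xi$. Since $\hat F(\hat a)\le\hat F(a')$, Equation (4) gives

$$\frac{\sigma}{\sqrt d}\|\hat a-a\|_1\le F(\hat a)\le F(a')+4\sqrt{|\Sigma|}\,\xi\le5\sqrt{|\Sigma|}\,\xi .$$

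The terminal weight adds an error of at most $\xi$, so the total for state $i$ is at most $\theta$.

In Step 4, the true vector $\alpha_0$ is feasible, and the objective is within $2\xi$ of $\|W(\alpha_0-x)\|$ on the feasible set. So $\|W(\alpha_0-\hat\alpha_0)\|\le4\xi$, and Equation (4) gives $\|\hat\alpha_0-\alpha_0\|_1\le\theta$. □

### 5.3. Proof of Theorem 5

*Estimation.* Fix $u\in\mathcal P$ and condition on which words of $\mathcal D$ start with $u$. If there are $m\ge1$ of them, their suffixes are independent with law $p_u$. Let $Z=\|\tilde p_u-p_u\|$. Then $\mathbb EZ^2\le\sum_wp_u(w)/m=1/m$, and changing one suffix changes $Z$ by at most $\sqrt2/m$. By Theorem 1,

$$Z\le\frac{1+\sqrt{\log(|\mathcal P|/\delta)}}{\sqrt m}$$

except with probability $\delta/|\mathcal P|$. We remove the conditioning and take a union bound. With probability at least $1-\delta$, either $n=0$ or

$$\|\tilde p_u-p_u\|\le\eta:=\sqrt{\frac{2\log(e|\mathcal P|/\delta)}{n}}\qquad\text{for all }u\in\mathcal P.$$

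This event does not depend on $\epsilon$, and the rest of the proof is deterministic. The condition on $n$, with $\epsilon\le2$ and $\sigma\le1$, gives

$$\eta\le\frac{\epsilon\,\sigma^5}{3100\,d^{3/2}\sqrt{|\Sigma|}}\le\frac{\sigma^2}{288\,d}. \tag{9}$$

*Selection.* We apply Proposition 6 with $b_i=y_{v_i}$, where $v_i$ comes from Proposition 4, and with the $h_u$ of Equation (3). Since

$$y_u-Bh_u=L(\tilde p_u-p_u)-\sum_ih_u[i]\,L(\tilde p_{v_i}-p_i),$$

Equation (5) allows $\rho=\sqrt2$ and $\nu=2\sqrt2\,\eta$. It also gives

$$\|Bz\|\ge\|Wz\|-\eta\|z\|_1\ge(\sigma-\sqrt d\,\eta)\|z\|,$$

so we may take $s=\sigma/2$. The condition $18d\rho\nu\le s^2$ reads $\eta\le\sigma^2/(288d)$, which holds by Equation (9). After renumbering the states of the target, we get $1-h_{u_k}[k]\le128\eta/\sigma^2$. Therefore

$$\|g_k-p_k\|\le\|\tilde p_{u_k}-p_{u_k}\|+\|h_{u_k}-e_k\|_1\le\eta+256\eta/\sigma^2\le257\eta/\sigma^2 .$$

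*Conclusion.* By Proposition 7 with $\xi=257\eta/\sigma^2$, the output is $\theta$-close to the target, where

$$\theta=1542\,\eta\sqrt{d|\Sigma|}/\sigma^3. \tag{10}$$

Equation (9) gives $2\theta d/\sigma^2\le\frac{3084}{3100}\,\epsilon<2$. By Proposition 3, $\hat p$ is proper and $\|\hat p-p\|_1\le\epsilon$. □

## 6. Discussion

Propositions 6 and 7 take the place of the two theories that Glaude & Pietquin (2016) invoke. We compare with their proof as their main text describes it, and have not consulted its supplementary material. Theorem 5 does not need their assumptions that the PRFA is minimal and the basis complete, beyond $\sigma>0$. We made no attempt to optimize the constants.

Several ingredients are borrowed. Equation (6) is a form of the strong convexity argument of Gillis & Vavasis (2014), and Equation (8) plays the role of the volume argument of Arora et al. (2013). The Euclidean concentration bound appears in Hsu et al. (2012). The recursion in Proposition 3 is the usual simulation argument (Kearns & Singh, 2002), and comparing objective values is a standard device in regression. The steps that we have not seen elsewhere are the matching argument, which removes the induction from the analysis of SPA, and the length bound of Proposition 2.

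Proposition 6 locates the vertices up to $O(\nu\rho^2/s^2)$. This is the order obtained by Gillis & Vavasis (2014) and shown to be tight by Barbarino & Gillis (2025). It tolerates noise of order $s^2/(d\rho)$, against $s^3/(\sqrt d\rho^2)$ for Gillis and Vavasis. Neither condition implies the other.

Error bounds in $\ell_1$ for moment methods usually deteriorate with the horizon, as Balle et al. (2017) point out. Here Proposition 2 removes the horizon and proves that the output has mass one. If only the truncated inequality is wanted, that proposition can be skipped. Restricted to words of length at most $t$, the recursion of Proposition 3 reads $\Delta_t\le\theta\mathbf 1+A\Delta_{t-1}$ with $\Delta_0\le\theta\mathbf 1$, so the total error is at most $(t+2)\theta$. Equation (10) holds as soon as $\eta\le\sigma^2/(288d)$. For the truncated inequality, it thus suffices that $n$ be of order

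$$\Big(\frac{t^2d\,|\Sigma|}{\epsilon^2\sigma^6}+\frac{d^2}{\sigma^4}\Big)\log\frac{e|\mathcal P|}{\delta}.$$

Finally, Glaude and Pietquin display Step 3 as a sum of norms but describe it as a quadratic program. Our proof also covers the sum of squared norms. In Proposition 7, let $\hat F$ and $F$ be the square roots of the corresponding sums of squares. Then $|\hat F-F|\le2\xi$ on the feasible set, $F(a')\le\xi$, and $F(x)\ge\sigma\|a-x\|_1/\sqrt{d|\Sigma|}$. The same value of $\theta$ follows.

## 7. Conclusions

We gave an elementary, self-contained proof of the PAC guarantee for CH-PRFA. It replaces the factor $t^4d^4$ in the sample size by $d^3$, bounds the error on all of $\Sigma^\star$, and shows that the learnt automaton stops almost surely. We do not know whether the factor $\sigma^{-10}$ is necessary for this algorithm when the error is measured on all words.
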